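\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}
\newenvironment{proof}{\noindent{\bf Proof. }}{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\T}{^\top}
\newcommand{\eps}{\varepsilon}
\newcommand{\cop}{\alpha^{\rm cop}}
\newcommand{\nest}{\alpha^{\rm Nest}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{trace}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{titlepage}
{\Large\raggedright SDP bounds of linear size for minimizing quadratic forms over the
$\ell^p$-ball: the optimal exponent for $1\le p\le2$\par}
\bigskip
\noindent\rule{\textwidth}{0.75pt}

\begin{abstract}
\normalsize\noindent
We determine how well an SDP of total order $O(n)$, with constraints independent of the objective, can
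bound the minimum of a quadratic form over the $\ell^p$-ball in $\R^n$. Fix $1\le p\le 2$ and put
$\theta=2/p-1$. Relative to the largest modulus of the form on the ball, the best worst-case ratio has
exact order $n^{\theta/2}$ for $p\le4/3$ and $n^{\theta(1-\theta)}$ for $p\ge 4/3$. For concave forms, the
best ratio to the minimum itself has exact order $n^{\theta(1-\theta)}$ in the whole range. One explicit
SDP attains these orders, and no relaxation with a self-concordant barrier of parameter $O(n)$ improves on
them. For $p=1$ we treat all sizes $\nu$ of order between $n$ and $n^2$: the smallest possible worst-case
loss against the copositive bound of Bomze, Frommlet and Rubey is a factor of order $n/\sqrt\nu$. In this
sense Nesterov's bound is optimal for its size up to a constant factor, and the quality of the copositive
bound requires quadratic size.
\end{abstract}

\noindent\rule{\textwidth}{0.75pt}
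\end{titlepage}

\section{Introduction}

Let $B_p=\{y\in\R^n:\|y\|_p\le1\}$, where $n\ge2$ and $1\le p\le 2$. We write $q$ for the conjugate
exponent and $\theta=2/p-1$, so that $2/q=1-\theta$. For a symmetric $n\times n$ matrix $C$ put
$$
\alpha_p^*(C)=\min\{y\T Cy:y\in B_p\}\,,\qquad \omega_p(C)=\max\{|y\T Cy|:y\in B_p\}\,.
$$
Nesterov \cite{NWY} bounded $\alpha_1^*$ by an SDP with two matrix inequalities of order $n$. Bomze,
Frommlet and Rubey \cite{BFR} proved that their copositive bound is at least as good. They regard the
doubled dimension as its cost, and avoid the doubling when $C$ has no positive entries. By rescaling they
also obtain a bound for $1<p<2$, a range in which Nesterov had seen no practical SDP bound. Xia, Gong and
Han \cite{XGH} tightened both bounds.

All these improvements have a second cost: they use on the order of $n^2$ sign constraints. Call the total
order of the matrix inequalities in an SDP its \emph{size}, a scalar inequality counting as one. We ask
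how far one can get with size $O(n)$. The relaxations admitted have a feasible set that does not depend on
$C$; otherwise they are arbitrary.

For each fixed $p$ we answer this question up to a constant factor. The best worst-case ratio between the
modulus of the bound and $\omega_p(C)$ has order
$$
n^{\gamma}\,,\qquad \gamma=\max\{\theta/2,\ \theta(1-\theta)\}\,,
$$
with a change of regime at $p=4/3$. For negative-semidefinite $C$, where $\omega_p=|\alpha_p^*|$, the best
ratio has order $n^{\theta(1-\theta)}$. For $p=1$ we also find the whole trade-off between linear and
quadratic size: a bound of size $\nu$ must lose a factor of order $n/\sqrt\nu$ against the copositive
bound, and need not lose more. In the negative results, size may be replaced by the parameter of any
self-concordant barrier.

Known lower bounds on size are of a different kind. Those derived from vertices
\cite[Section~2.3]{NN} or chains of faces \cite{FGPST} concern exact descriptions of a convex set. Lee,
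Raghavendra and Steurer \cite{LRS} obtain superpolynomial bounds for combinatorial problems, and Song and
Parrilo \cite{SP} treat approximations of the semidefinite cone with blocks of restricted order. On the
positive side, the concave problem amounts to computing a squared $2\to q$ operator norm, and the factor
$n^{\theta(1-\theta)}$ is the one that Steinberg \cite{St} obtained by interpolation. Polynomial-time
algorithms with better factors have since been found by Guth, Maldague and Urschel \cite{GMU} and by Hopkins
and Tiegel \cite{HT}. We show that relaxations of linear size cannot share this progress.

Our tool is Lindeberg's replacement scheme, applied to multilinear maps as in \cite{MOO}. Koehler and Sohn
\cite{KS} use self-concordant barriers to control the Taylor expansions in a universality proof for
ellipsoid fitting. Here the scheme is run with the unknown barrier of an arbitrary relaxation. It shows
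that a small relaxation which contains sparse Gram matrices must nearly contain dense ones.

Section~\ref{size} fixes the model and Section~\ref{sparse} develops the replacement argument. We then
treat the $\ell^1$-ball in Section~\ref{one} and concave objectives in Section~\ref{concave}. The last
section presents the SDP of optimal order and compares it with the $\ell^p$-bounds of \cite{BFR}.

\section{\label{size}Relaxation bounds and their size}

We write $A\bullet B=\tr(AB)$, $e$ for the all-ones vector, $E=ee\T$, and $\|\cdot\|$ for the Euclidean
norm. The two bounds for $\alpha_1^*$ compared in \cite{BFR} are
\begin{align}
\nest(C)&=\min\{C\bullet W:\ \Diag(u)\succeq W\succeq O,\ e\T u=1\}\,,\label{nest}\\
\cop(C)&=\min\Big\{C\bullet(U-Y-Y\T+V):\nonumber\\
&\qquad\qquad X=\begin{bmatrix}U&Y\\Y\T&V\end{bmatrix}\succeq O,\ X_{ij}\ge0,\
\sum_{i,j}X_{ij}=1\Big\}\,.\label{cop}
\end{align}
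Their sizes are $2n$ and $2n^2+n$ (the sign constraints on the diagonal are redundant).

A convex $C^3$ function $F$ on an open convex set $G\subseteq\R^d$ is \emph{self-concordant} if it tends
to $+\infty$ at the boundary of $G$ and satisfies $|F'''|\le2(F'')^{3/2}$ along every line. It is a
\emph{$\nu$-barrier} if in addition $(F')^2\le\nu F''$ along every line, that is, if $\exp(-F/\nu)$ is
concave. We need the following facts; see \cite[Chapter~2]{NN} or \cite[Chapter~5]{Ne}.
\begin{description}
\item[(S1)] Both properties survive sums and affine substitutions, and parameters add under sums. The
function $-\ln\det$ is an $n$-barrier for the positive-definite matrices of order $n$, and
$-\ln(t^2-\|x\|^2)$ is a $1$-barrier for the ball of radius $t$.
\item[(S2)] If a self-concordant function has a positive-definite Hessian, which is automatic on a bounded
domain, then its convex conjugate is self-concordant. The Hessians at corresponding points are inverse to
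each other.
\item[(S3)] If $g$ is self-concordant on $\R$, $\kappa=\sqrt{g''(0)}$ and $\kappa|t|<1$, then
$$
\frac{\kappa^2t^2}{2(1+\kappa|t|)}\le g(t)-g(0)-g'(0)t\le\frac{\kappa^2t^2}{2(1-\kappa|t|)}\,.
$$
\end{description}

A \emph{bound of size $\nu$} is a function of the form
\begin{equation}\label{bound}
\beta(C)=\inf\{C\bullet L(x):x\in G\}\,,
\end{equation}
where $G\subseteq\R^d$ is a nonempty open convex set with a $\nu$-barrier and $L$ is an affine map into the
symmetric $n\times n$ matrices. The dimension $d$ is unrestricted, and the barrier need not be efficiently
computable. The bound is \emph{valid for $B_p$} if $\beta(C)\le\alpha_p^*(C)$ for all symmetric $C$.

An SDP of total order $\nu$ gives a bound of size $\nu$, whatever the number of its variables and
equations. Indeed, take for $G$ the relative interior of the feasible set, and use $-\ln\det$ on the
smallest face of the semidefinite cone that contains it.

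We measure the quality of a valid bound by
$$
\rho_p(\beta)=\sup_{C\ne O}\frac{|\beta(C)|}{\omega_p(C)}\,,\qquad
\rho_p^-(\beta)=\sup_{O\ne C\preceq O}\frac{|\beta(C)|}{|\alpha_p^*(C)|}\,.
$$
Then $\rho_p(\beta)\ge\rho_p^-(\beta)\ge1$. Up to a factor of two, $\omega_p(C)$ is the range of the
objective on $B_p$, the customary scale in indefinite quadratic optimization. Lower estimates for $\rho_p$
remain true with $|\alpha_p^*|$ in the denominator; upper estimates need not.

Our constructions use the sum $\|R\|_{\rm row}=\sum_i\|R_i\|$ of the lengths of the rows of a matrix $R$.
Taking a Schur complement and minimizing $\frac12\sum_i(v_i+\|R_i\|^2/v_i)$ gives
\begin{equation}\label{row}
\|R\|_{\rm row}=\min\Big\{\tfrac12(e\T v+\tr T):
\begin{bmatrix}\Diag(v)&R\\R\T&T\end{bmatrix}\succeq O\Big\}\,.
\end{equation}

\section{\label{sparse}Sparse and dense points of a relaxation}

Call $K\subset\R^N$ a \emph{$\nu$-body} if $0\in K$ and $K=\pi(G)$, where $\pi$ is an affine map onto
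$\R^N$ and $G$ is a bounded open convex set with a $\nu$-barrier. Positive multiples of $\nu$-bodies are
$\nu$-bodies. Put $h_K(w)=\sup_{v\in K}w\T v$. From now on $N=\binom n2\ge n^2/4$, and $\off(W)\in\R^N$
lists the entries of $W$ above the diagonal.

\begin{lem}\label{body}
Let $\beta$ be valid for $B_p$ and of size $mn$, where $m\ge1$. There is a $\frac52mn$-body
$K\subset\R^N$ such that
\begin{description}
\item[(a)] $\off(yy\T)\in K$ for all $y\in B_p$;
\item[(b)] $\beta(C)\le-h_K(\off(A))$ whenever $A$ is symmetric with zero diagonal and $C\preceq-A$.
\end{description}
\end{lem}

\begin{proof}
The compact set $\mathcal Y={\rm conv}\{yy\T:y\in B_p\}$ has interior points. Averaging one of them over
all sign changes of the coordinates of $\R^n$ gives a diagonal interior point $W_0$. By validity and
separation, $\mathcal Y$ lies in the closure of $L(G)$. Hence $L$ is onto, and the open convex set $L(G)$
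contains the interior of $\mathcal Y$. This interior consists of positive-definite matrices and contains the
compact set $\frac12(W_0+\mathcal Y)$. Put
$$
G_t=\{x\in G:\ L(x)\succ O,\ \|x\|<t\}\,.
$$
The sets $L(G_t)$ are open and increase with $t$, so one of them contains $\frac12(W_0+\mathcal Y)$. By
(S1), this $G_t$ has a barrier with parameter $mn+n+1\le\frac52mn$. Then $K=2\off(L(G_t))$ satisfies (a).
For $W\in L(G_t)$ and $C\preceq-A$ we have
$\beta(C)\le C\bullet W\le-A\bullet W=-2\off(A)\T\off(W)$, which gives (b).
\end{proof}

The barrier provides a smooth substitute for the squared distance to $K$.

\begin{lem}\label{smooth}
For every $\nu$-body $K$ there are a vector $c$ and a self-concordant function $f$ on $\R^N$ with
$\nabla^2f\preceq I$ such that, for all $w\in\R^N$ and $v\in K$,
$$
f(w)\ge\tfrac12\dist(w,K)^2\qquad\mbox{and}\qquad
f(w/2)\le\nu\ln2-\tfrac12c\T v+\tfrac18\|w-v\|^2\,.
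$$
\end{lem}

\begin{proof}
Let $K=\pi(G)$ and let $F$ be the barrier. It attains its minimum on $\{x\in G:\pi(x)=0\}$. After a
translation and the addition of a constant, the minimizer is $0$, the map $\pi$ is linear and $F(0)=0$.
Optimality gives $\nabla F(0)=\pi\T c$ for some $c$. Thus $F_0(x)=F(x)-c\T\pi x$ is nonnegative and
self-concordant. Define
$$
f(w)=\min_{x\in G}\big\{F_0(x)+\tfrac12\|w-\pi x\|^2\big\}\,.
$$
This finite convex function has the conjugate $f^*(s)=F_0^*(\pi\T s)+\frac12\|s\|^2$, which is finite
because $G$ is bounded. By (S1) and (S2), $f^*$ is self-concordant, and its Hessian is at least $I$. A
second application of (S2) shows that $f$ is self-concordant with $\nabla^2f\preceq I$.

The first inequality follows from $F_0\ge0$. For the second, write $v=\pi x$ with $x\in G$. As
$\exp(-F/\nu)$ is positive and concave, $F(x/2)\le\nu\ln2$. Now insert $x/2$ into the definition of
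$f(w/2)$.
\end{proof}

For $0<\eta\le1$ put $\delta=\sqrt\eta/3$. Let $\eps_1,\dots,\eps_J,\xi_1,\dots,\xi_J$ be independent,
where $\eps_j=\pm1$ with probability $1/2$ each, while $\xi_j=\pm1$ with probability $\eta/2$ each and
$\xi_j=0$ otherwise. The vectors
$$
\zeta^j=(\delta\eps_1,\dots,\delta\eps_j,\ \xi_{j+1}/2,\dots,\xi_J/2)\,,\qquad 0\le j\le J\,,
$$
lead from the sparse vector $\xi/2$ to the dense vector $\delta\eps$. We write $\EE[X;\mathcal A]$ for the
expectation of $X$ times the indicator of the event $\mathcal A$.

\begin{lem}\label{replace}
Let $K$ be a $\nu$-body, and let $v=v(\xi)\in K$ satisfy $\EE v=0$. Let $\Phi:\R^J\to\R^N$ be affine in
each variable separately, and put $d_j=\partial_j\Phi(\zeta^j)$. Then
\begin{align}
\EE\dist(\Phi(\delta\eps),K)^2\le{}& 2\nu\ln2+\tfrac14\EE\|2\Phi(\xi/2)-v\|^2\nonumber\\
&+\delta^2\sum_{j=1}^J\EE\big[\|d_j\|^2;\|d_j\|>1\big]\,.\label{main}
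\end{align}
If the right-hand side is at most $\frac14\EE\|\Phi(\delta\eps)\|^2$, then
\begin{equation}\label{width}
\EE h_K(\Phi(\delta\eps))\ge\tfrac12\EE\|\Phi(\delta\eps)\|^2\,.
\end{equation}
\end{lem}

\begin{proof}
Take $f$ from Lemma~\ref{smooth}. The vectors $\zeta^{j-1}$ and $\zeta^j$ differ only in coordinate $j$.
Condition on their other coordinates, which determine $d_j$. As a function of coordinate $j$, the value of
$f\circ\Phi$ is $g(t)=f(w+td_j)$ for a fixed $w$. This function is self-concordant, and
$g''\le\|d_j\|^2$ everywhere.

If $\|d_j\|\le1$, then $\kappa=\sqrt{g''(0)}\le1$. Since $\delta\le1/3$, (S3) gives
$$
\EE g(\delta\eps_j)-g(0)\le\tfrac34\kappa^2\delta^2=\tfrac1{12}\eta\kappa^2\le\EE g(\xi_j/2)-g(0)\,.
$$
If $\|d_j\|>1$, Taylor's formula and Jensen's inequality give
$$
\EE g(\delta\eps_j)\le g(0)+\tfrac12\delta^2\|d_j\|^2\le\EE g(\xi_j/2)+\tfrac12\delta^2\|d_j\|^2\,.
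$$
Summing over $j$, we see that $\EE f(\Phi(\delta\eps))$ exceeds $\EE f(\Phi(\xi/2))$ by at most half of
the last term in \eqref{main}. The two inequalities of Lemma~\ref{smooth} and $\EE v=0$ now yield
\eqref{main}. Finally, $h_K(w)\ge\|w\|^2-\|w\|\dist(w,K)$ for every $w$, so \eqref{width} follows from the
Cauchy--Schwarz inequality.
\end{proof}

We shall apply the lemma with $\nu=\frac52mn$, so that $2\nu\ln2\le\frac72mn$, and with $\eta=k/n$ for a
real number $1\le k\le n$. The number $\sigma$ of nonzero variables among at most $n$ of the $\xi_j$ then
has mean and variance at most $k$. Since $\sigma>3k$ implies $\sigma\le\frac32(\sigma-\EE\sigma)$, we get
\begin{equation}\label{tail}
\EE[\sigma^2;\sigma>3k]\le\tfrac94k\,,\qquad \EE[\sigma;\sigma>3k]\le\tfrac34\,.
\end{equation}
Below, $c$ denotes positive absolute constants and $c_p$ positive constants that depend only on $p$.

\section{\label{one}The $\ell^1$-constrained problem\\ and sign-constrained data}

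The first test instances have independent entries. We allow general $p$ for later use.

\begin{prop}\label{wigner}
Let $K$ be as in Lemma~\ref{body}, with $n\ge1000m$. Let $A$ be symmetric with zero diagonal and
independent uniform signs above the diagonal. Then
$$
\EE h_K(\off(A))\ge c\,\sqrt n\;m^{-\theta/2}\,.
$$
\end{prop}

\begin{proof}
Take $k=1000m$, index the variables by the pairs $i<j$, and let $\Phi$ be the identity. Thus
$\eps=\off(A)$, and the last term of \eqref{main} vanishes.

Let $z_i\in\R^n$ have the coordinates $\xi_{ij}$ for $j>i$ and zeros elsewhere, and let $\sigma_i$ count
its nonzero coordinates. Call $i$ \emph{good} if $\sigma_i\le3k$. With $s=\frac14(3k)^{-1/p}$ and $e_i$
the $i$-th unit vector, $y_i=\frac12(e_i+sz_i)$ lies in $B_p$ for every good $i$. As $K$ is convex and
contains $0$,
$$
v=\frac4s\sum_{i\ \rm good}\off(y_iy_i\T)\in\lambda K\,,\qquad\lambda=\frac{4n}s\,.
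$$
For $j<l$, coordinate $(j,l)$ of $v$ equals
$\xi_{jl}\mathbf 1_{\{j\ \rm good\}}+s\sum_{i<j,\ i\ \rm good}\xi_{ij}\xi_{il}$. Given the support of
$\xi$, the nonzero terms here are distinct nonconstant monomials in independent signs. Hence $\EE v=0$, and
by orthogonality, \eqref{tail} and $s^2\le1/(48k)$,
$$
\EE\|\xi-v\|^2\le\sum_i\EE[\sigma_i;\sigma_i>3k]+s^2\sum_i\EE\binom{\sigma_i}2
\le\frac{3n}4+\frac{s^2nk^2}2\le\frac{3n}4+\frac{nk}{96}\,.
$$
So for the body $\lambda K$, the right-hand side of \eqref{main} is at most
$$
4mn+\frac{nk}{384}\le\frac{nk}{144}\le\frac{\delta^2N}4\,.
$$
Now \eqref{width} reads $\lambda\delta\,\EE h_K(\eps)\ge\delta^2N/2$. Therefore
$$
\EE h_K(\eps)\ge\frac{s\sqrt{kn}}{96}\ge\frac{\sqrt n\,k^{-\theta/2}}{1152}\,,
$$
and it remains to insert $k=1000m$.
\end{proof}

To see that the estimate is sharp for $p=1$, let $m\le n$ be a positive integer. Split $\{1,\dots,n\}$
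into $m$ groups of at most $\lceil n/m\rceil$ indices, and split $W$ accordingly into blocks $W^{ab}$.
Denote by $\beta_m$ the bound obtained by adding to \eqref{nest} the constraint
\begin{equation}\label{block}
\sum_{a,b=1}^m\|W^{ab}\|_{\rm row}\le1\,.
\end{equation}
By \eqref{row}, this is an SDP of size $2mn+2n+1$. For $m=n$, \eqref{block} is the entrywise
$\ell^1$-constraint of d'Aspremont et al.\ \cite{AEJL}.

\begin{thm}\label{tradeoff}
Let $1\le m\le n$.
\begin{description}
\item[(a)] If $m$ is an integer, then every symmetric $C$ satisfies
$$
\nest(C)\le\beta_m(C)\le\cop(C)\qquad\mbox{and}\qquad
|\beta_m(C)|\le2\sqrt{\lceil n/m\rceil}\;|\cop(C)|\,.
$$
Moreover, $|\nest(C)|\le2\sqrt n\,|\cop(C)|$.
\item[(b)] Let $C$ be uniformly distributed over the symmetric matrices with entries in $\{0,-1\}$ and
diagonal $-e$. Then always $\cop(C)=\alpha_1^*(C)=-1$, whereas every bound $\beta$ of size $mn$ that is
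valid for $B_1$ satisfies
$$
\EE\beta(C)\le-c\sqrt{n/m}\,.
$$
\end{description}
\end{thm}

\begin{proof}
Let $\mathcal W$ be the set of matrices $W=U-Y-Y\T+V$ arising in \eqref{cop}, and write
$\|W\|_{\rm sum}=\sum_{i,j}|W_{ij}|$. Every $W\in\mathcal W$ has $\|W\|_{\rm sum}\le1$, hence satisfies
\eqref{block}. It is also feasible for \eqref{nest}, with $u=(U+Y+Y\T+V)e$, by the proof of
\cite[Theorem~4.1]{BFR}. This gives the chain of inequalities in (a).

Conversely, let $W\succeq O$ and $\|W\|_{\rm sum}\le\frac12$. With $|W|$ the matrix of moduli, choose
$\tau\ge0$ so that $Z=|W|+\Diag(|W|e)+\tau I$ satisfies $e\T Ze=1$. Then $Z\succeq O$ by diagonal
dominance, and $Z_{ij}\ge|W_{ij}|$. Hence
$$
X=\frac14\begin{bmatrix}Z&Z\\Z&Z\end{bmatrix}+\frac14\begin{bmatrix}W&-W\\-W&W\end{bmatrix}
$$
is feasible for \eqref{cop}, and it shows that $W\in\mathcal W$.

By the Cauchy--Schwarz inequality, \eqref{block} implies $\|W\|_{\rm sum}\le\sqrt{\lceil n/m\rceil}$. If
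$W$ is merely feasible for \eqref{nest}, then $W_{ij}=\sqrt{u_iu_j}\,H_{ij}$ with $O\preceq H\preceq I$, so
that $\|W\|_{\rm sum}\le(H\bullet H)^{1/2}\le\sqrt n$. Scaling $W$ into $\mathcal W$ in either case
completes (a).

In (b) we have $-1=-\max|C_{ij}|\le\cop(C)\le\alpha_1^*(C)\le C_{11}=-1$. Further,
$2C=-(E+I+A)\preceq-A$ with $A$ as in Proposition~\ref{wigner}. For $n\ge1000m$ the claim follows from that
proposition and Lemma~\ref{body}(b). For $n<1000m$ it follows from $\beta(C)\le-1$.
\end{proof}

Thus a valid bound that stays within a constant factor of $\cop$ has size at least $cn^2$, with $c$
depending on that factor. This holds even if the factor is demanded only for matrices without positive
entries, the class on which \cite{BFR} avoids the doubled dimension.

\section{\label{concave}Concave objectives over the $\ell^p$-ball}

For $p>4/3$, random Gram matrices of low rank give a stronger estimate than independent entries. Their
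entries are dependent, so we replace the entries of a factor and take $\Phi$ quadratic.

\begin{prop}\label{gram}
Let $K$ be as in Lemma~\ref{body}, and let $M$ be an $n\times r$ matrix of independent uniform signs, where
$6000m\le r\le n$. Then
$$
\EE h_K(\off(MM\T))\ge c\,n\Big(\frac r{mn}\Big)^{\theta}\,.
$$
\end{prop}

\begin{proof}
Take $k=6000mn/r\in[1,n]$. Arrange the variables as $n\times r$ matrices, so that $\eps=M$, and put
$$
\Phi(Z)=\off(ZZ\T)/\sqrt k\,.
$$
Since the diagonal is omitted, $\Phi$ is affine in each entry of $Z$. Let $z_l$ be column $l$ of $\xi$ and
$\sigma_l$ the number of its nonzero entries. Call $l$ good if $\sigma_l\le3k$. In that case
$(3k)^{-1/p}z_l\in B_p$, and so
$$
v=\frac1{2\sqrt k}\sum_{l\ \rm good}\off(z_lz_l\T)\in\lambda K\,,\qquad
\lambda=\frac{r(3k)^{2/p}}{2\sqrt k}\,.
$$
The vector $2\Phi(\xi/2)$ is the same sum taken over all $l$. Conditioning on the support of $\xi$ as
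before and using \eqref{tail}, we get $\EE v=0$ and
$$
\EE\|2\Phi(\xi/2)-v\|^2=\frac1{4k}\sum_l\EE\Big[\binom{\sigma_l}2;\sigma_l>3k\Big]\le\frac{9r}{32}\,.
$$

Next we estimate the last term of \eqref{main}. The derivative of $\Phi$ with respect to $Z_{il}$ has
squared length $\sum_{j\ne i}Z_{jl}^2/k$. At every stage of the replacement,
$Z_{jl}^2\le\delta^2+\xi_{jl}^2/4$. As $n\delta^2=k/9$, it follows that
$$
\|d_{il}\|^2\le\frac19+\frac{\sigma_l}{4k}\,.
$$
This is less than $1$ if $l$ is good, and at most $\sigma_l/(3k)$ otherwise. By \eqref{tail}, the last
term of \eqref{main} is at most $\delta^2nr/(4k)=r/36$.

Each coordinate of $\off(MM\T)$ has second moment $r$, so
$\EE\|\Phi(\delta M)\|^2=\delta^4rN/k\ge kr/324$. For the body $\lambda K$, the right-hand side of
\eqref{main} is therefore at most
$$
\frac72mn+\frac{9r}{128}+\frac r{36}\le4mn\le\frac{kr}{1296}\le\frac14\EE\|\Phi(\delta M)\|^2\,.
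$$
Hence \eqref{width} applies and gives
$$
\EE h_K(\off(MM\T))\ge\frac{\sqrt k}{\lambda\delta^2}\cdot\frac{\delta^4rN}{2k}
=\frac{\delta^2N}{(3k)^{2/p}}\ge\frac{nk^{-\theta}}{324}\,.
$$
Inserting the value of $k$ finishes the proof.
\end{proof}

To estimate the true optimal values we use Chevet's inequality \cite[Section~3.3]{LT} in the following
form. Let $S$ and $T$ be compact subsets of Euclidean unit balls, and let $\Gamma$ have independent uniform
signs in some prescribed positions and zeros elsewhere. Then, with standard Gaussian vectors $g$ and $g'$,
\begin{equation}\label{chevet}
\EE\max_{y\in S,\,z\in T}y\T\Gamma z\le2\Big(\EE\max_{y\in S}y\T g+\EE\max_{z\in T}z\T g'\Big)\,.
\end{equation}
For a full Gaussian matrix this holds with the factor $\sqrt2$ by the Sudakov--Fernique inequality, and
passing to $\Gamma$ costs a factor $\sqrt{\pi/2}$ by Jensen's inequality. For $S=B_p$ with $p>1$, the first
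expectation on the right is $\EE\|g\|_q\le\sqrt q\,n^{1/q}$.

\begin{thm}\label{lowconc}
Let $m\ge1$. Every bound $\beta$ of size $mn$ that is valid for $B_p$ satisfies
$$
\rho_p^-(\beta)\ge c_p\Big(\frac{n^{1-\theta}}m\Big)^{\theta}\,.
$$
The same holds if $\beta(C)\le\alpha_p^*(C)$ is required only for $C\preceq O$.
\end{thm}

\begin{proof}
Put $r=\lceil n^{1-\theta}\rceil$. If $r<6000m$, which includes the case $p=1$, the claim follows from
$\rho_p^-\ge1$. Otherwise let $C=-MM\T$ with $M$ as in Proposition~\ref{gram}. Lemma~\ref{body}(b), with
$A=MM\T-rI$, gives
$$
\EE|\beta(C)|\ge c\,n\Big(\frac r{mn}\Big)^\theta\,.
$$
On the other hand, $|\alpha_p^*(C)|$ is the square of $\max_{y\in B_p}\|M\T y\|$. By \eqref{chevet} and
$n^{1/q}\le\sqrt r$, this norm of $M$ has mean at most $4\sqrt{qr}$. The second moment of the norm of a sum
of vectors with independent uniform signs is at most twice its squared mean \cite{LO}. Hence
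$\EE|\alpha_p^*(C)|\le32qr$, and
$$
\rho_p^-(\beta)\ge\frac{\EE|\beta(C)|}{\EE|\alpha_p^*(C)|}
\ge\frac c{32q}\Big(\frac nr\Big)^{1-\theta}m^{-\theta}\,.
$$
Since $n/r\ge n^\theta/2$, the first claim follows.

For the second, replace $L(x)$ in \eqref{bound} by $L(x)-Z$ with a new variable $Z\succ O$. The resulting
bound has size $(m+1)n$. It agrees with $\beta$ for $C\preceq O$ and equals $-\infty$ otherwise, so it is
valid.
\end{proof}

For example, at $p=4/3$ the algorithm of \cite{GMU} approximates the $2\to4$ norm within $n^{1/12}$, and
thus the concave minimum within $n^{1/6}$. By Theorem~\ref{lowconc}, a bound of the form \eqref{bound} with
this guarantee has size at least $cn^{7/6}$.

\section{\label{ellp}A linear-size bound of optimal order\\ for the $\ell^p$-ball, $1\le p\le2$}

Recall that $\gamma=\max\{\theta/2,\theta(1-\theta)\}$. Let $\beta^{\rm lin}_p(C)$ be the minimum of
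$C\bullet W$ subject to
\begin{equation}\label{lin}
\begin{array}{c}
W=R+R\T+Z\,,\qquad O\preceq W\preceq2\Diag(u)+2Z\,,\qquad Z\succeq O\,,\qquad u\ge0\,,\\[1ex]
\|R\|_{\rm row}\le n^{\gamma-\theta/2}\,,\qquad e\T u\le n^{\theta(1-\theta)}\,,\qquad
\tr Z\le n^{-\theta^2}\,.
\end{array}
\end{equation}
By \eqref{row}, this is an SDP of size $6n+3$. It rests on the splitting of a vector into large and small
coordinates that is familiar from interpolation theory.

\begin{thm}\label{optimal}
Let $1\le p\le2$.
\begin{description}
\item[(a)] The bound $\beta_p^{\rm lin}$ is valid for $B_p$, and
$$
\rho_p(\beta_p^{\rm lin})\le5n^\gamma\,,\qquad\rho_p^-(\beta_p^{\rm lin})\le4n^{\theta(1-\theta)}\,.
$$
\item[(b)] For $m\ge1$, every bound $\beta$ of size $mn$ that is valid for $B_p$ satisfies
$$
\rho_p(\beta)\ge c_p\max\Big\{\Big(\frac nm\Big)^{\theta/2},\ \Big(\frac{n^{1-\theta}}m\Big)^{\theta}\Big\}\,.
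$$
\end{description}
Consequently, for fixed $p$ and fixed $m\ge8$, the infima of $\rho_p$ and $\rho_p^-$ over the valid bounds of
size $mn$ have exact orders $n^\gamma$ and $n^{\theta(1-\theta)}$, respectively.
\end{thm}

\begin{proof}
For validity we show that $W=yy\T$ is feasible for each $y\in B_p$. The constraints are invariant under
permutations of the coordinates, so assume $|y_1|\ge\dots\ge|y_n|$. Put $\tau=n^{-\theta/p}$ and write
$y=a+b$, where $a$ retains exactly the coordinates with $|y_i|>\tau$. Then
$$
\|a\|_1^2\le\tau^{2-2p}=n^{\theta(1-\theta)}\,,\qquad\|b\|^2\le\tau^{2-p}=n^{-\theta^2}\,.
$$
Take $Z=bb\T$ and $u_i=\|a\|_1|a_i|$. The Cauchy--Schwarz inequality gives $aa\T\preceq\Diag(u)$, whence
$yy\T\preceq2\Diag(u)+2Z$.

For each $i$ with $|y_i|>\tau$ put $R_{ii}=y_i^2/2$ and $R_{ij}=y_iy_j$ for $j>i$. Let all other entries
of $R$ vanish. Then $yy\T=R+R\T+Z$, and a nonzero row of $R$ satisfies
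$$
\|R_i\|\le|y_i|\Big(\sum_{j\ge i}y_j^2\Big)^{1/2}\le|y_i|^{2-p/2}=|y_i|^p\,|y_i|^{2-3p/2}\,.
$$
The last factor is at most $1$ if $p\le4/3$, and at most $\tau^{2-3p/2}=n^{\theta(1/2-\theta)}$ if
$p\ge4/3$. In both cases this value equals $n^{\gamma-\theta/2}$. Summation over $i$ proves feasibility.

Now let $\omega=\omega_p(C)$. For $y,z\in B_p$, the number $y\T Cz$ is the difference of the values of the
form at $(y+z)/2$ and $(y-z)/2$, so it is at most $2\omega$. Hence every row of $C$ has $\ell^q$-norm at
most $2\omega$, and Euclidean length at most $2n^{\theta/2}\omega$. As $B_2\subseteq n^{\theta/2}B_p$, all
eigenvalues of $C$ have modulus at most $n^\theta\omega$. Every feasible point of \eqref{lin} therefore
satisfies
$$
|C\bullet W|\le4n^{\theta/2}\omega\,\|R\|_{\rm row}+n^\theta\omega\tr Z\le5n^\gamma\omega\,.
$$
If $C\preceq O$, we use $|C_{ii}|\le\omega$ instead and obtain
$$
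-C\bullet W\le2\omega\,e\T u+2n^\theta\omega\tr Z\le4n^{\theta(1-\theta)}\omega\,.
$$
This proves (a).

The second estimate in (b) is contained in Theorem~\ref{lowconc}. For the first we may assume $n\ge1000m$,
because $\rho_p\ge1$. Let $A$ be as in Proposition~\ref{wigner}, and write $A=\Gamma+\Gamma\T$ with
$\Gamma$ strictly upper triangular. For $p>1$, \eqref{chevet} gives $\EE\omega_p(A)\le8\sqrt q\,n^{1/q}$,
while $\omega_1(A)\le1$. By Lemma~\ref{body}(b) and Proposition~\ref{wigner},
$$
\rho_p(\beta)\ge\frac{\EE|\beta(-A)|}{\EE\omega_p(A)}\ge c_p\,n^{1/2-1/q}m^{-\theta/2}
=c_p\Big(\frac nm\Big)^{\theta/2}\,.
$$
The final assertion follows from (a), (b) and Theorem~\ref{lowconc}, since $6n+3\le8n$.
\end{proof}

Let us compare this with \cite{BFR}, where the rescaled copositive bound is set against the eigenvalue
bound. The better of the two is
$$
\bar\beta(C)=\max\big\{n^{1-\theta}\cop(C),\ \min\{\lambda_{\min}(C),0\}\big\}\,.
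$$
From $|\cop(C)|\le\max|C_{ij}|\le2\omega_p(C)$ and $|\lambda_{\min}(C)|\le n^\theta\omega_p(C)$ we get
$\rho_p(\bar\beta)\le2n^{\min\{\theta,1-\theta\}}$. This order is attained by the concave instance
$$
C=-e_1e_1\T-n^{\theta-1}E\,,
$$
for which $\omega_p(C)\le2$, $\cop(C)\le-1$ and $\lambda_{\min}(C)\le-n^\theta$.

The worst-case exponent of \eqref{lin} is thus strictly smaller than that of $\bar\beta$ for $6/5<p<2$,
and on concave objectives for all $1<p<2$, although \eqref{lin} has only linear size. For $1\le p<6/5$ the
situation is reversed. By Theorem~\ref{optimal}(b), any valid bound with the guarantee $2n^{1-\theta}$ of the
rescaled copositive bound has size at least $c_pn^{4-2/\theta}$, which is superlinear. Whether the
dependence on $m$ in Theorem~\ref{optimal}(b) is sharp for $1<p<2$ and unbounded $m$ remains open.

\end{document}
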